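# Distributed sensing-estimation with quality feedback: Short proofs of the MSE bound and of the coordinated-scheme theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michelusi and Mitra considered a sensor network that tracks a scalar Gauss–Markov process over a collision channel, under an average cost budget. They bounded the long-term mean squared error (MSE) from below in terms of the largest affordable mean signal-to-noise ratio (SNR). They then showed that, for centrally scheduled sensors of full accuracy and an explicit set of budgets, a non-adaptive policy attains the bound. Their proof rests on the Hessian of the iterated Kalman recursion and on the exact solution of a finite-horizon allocation problem. We replace both steps by a shift of the summation index and one application of Jensen's inequality, which gives the bound at every finite horizon. The optimality theorem then follows from a tangent line and a one-step contraction. The same contraction yields their exponential near-optimality bound for sufficiently large networks of sensors with independent, identically distributed, stationary accuracy processes, with the same constants.

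## I. Introduction

In a wireless sensor network, the sensor nodes (SNs) share a few channels and have little energy, so the fusion center (FC) receives only a few measurements per slot. A basic design question is whether these resources should be spent evenly, or saved for the slots in which the estimate is poor.

Michelusi and Mitra [6] study this question for a scalar Gauss–Markov process. Their main optimality result [6, Theorem 2] concerns centrally scheduled SNs of full accuracy. For an explicit set of budgets, it states that the long-term MSE is minimized by the non-adaptive policy that maximizes the mean SNR collected at the FC. The difficult part is the converse, a lower bound on the MSE of every policy [6, Theorem 1]. A third result bounds the loss incurred in a large network when the accuracy of the SNs fluctuates [6, Theorem 3].

The proof of the converse in [6] has three stages. First, the MSE is shown to be convex in the whole SNR sequence, by writing the Kalman recursion as a matrix product and factoring its Hessian (Prop. 8). Second, the optimal SNR sequence is computed for each finite horizon (Theorem 4). Third, the horizon is sent to infinity (Corollary 2).

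In this paper, we prove Theorems 1–3 of [6] without these stages, and without using any other result of [6]. We express the SNR in terms of the variances. After regrouping, the total SNR is at least a sum of values of one convex function of one variable, and the converse is Jensen's inequality. The theorems keep their original numbers. Although the finite-horizon problem is no longer needed, we also give a short solution of it in the last appendix.

Averaging a Riccati equation is an established technique. The closest argument that we know is due to Le Ny, Feron and Dahleh [5, Sec. 4.1]. They bound the cost of continuous-time sensor schedules by integrating the information-form Riccati equation and applying Jensen's inequality twice. Calle and Bopardikar [1] use Jensen's inequality for the steady-state covariance under randomized sensor selection. Taking the posterior variances as variables, and grouping each with the next prior variance, is a device from sequential rate-distortion theory; see Tanaka *et al.* [8]. Policies that hold the variance at a constant level appear in work on costly information acquisition [2], [9], and related models are treated in [3], [4], [7]. Our contribution is to show that these ideas reduce the discrete-time bound of [6], with its random and feedback-dependent SNR, to a single scalar inequality. We are not aware of an earlier simplification of the proofs in [6].

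Sec. II explains the idea, and Sec. III recalls the model. Sec. IV states the three theorems and proves the lower bound. Sec. V concludes, and the appendices contain the remaining proofs.

## II. Motivation

Let $\Lambda_k$ be the SNR collected in slot $k$, and $\hat V_k$ the resulting error variance. Suppose first that the process is i.i.d. with unit variance. Then $\Lambda_k=1/\hat V_k-1$ is a convex function of $\hat V_k$. By Jensen's inequality, an average MSE equal to $M$ requires an average SNR of at least $1/M-1$, however the SNR is scheduled.

If the process has time-correlation parameter $\alpha$, the relation becomes

$$
\Lambda_k=\frac1{\hat V_k}-\frac1{1-\alpha+\alpha\hat V_{k-1}} .
$$

The right-hand side is concave in $\hat V_{k-1}$, so the argument fails within a single slot. However, only the sum over $k$ matters. In that sum, the two terms containing a given variance $v$ add up to

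$$
\frac1v-\frac1{1-\alpha+\alpha v}.
$$

This is the SNR per slot needed to hold the variance at $v$, and it is convex in $v$. The argument for the i.i.d. process therefore works for every $\alpha\in[0,1)$.

## III. System Model and Optimization Problem

We use the model of [6]. The FC tracks the unit-variance process $X_{k+1}=\sqrt\alpha X_k+Z_k$, where $\alpha\in[0,1)$ and the $Z_k\sim\mathcal N(0,1-\alpha)$ are independent. There are $N_S$ SNs and $B\le N_S$ channels.

### A. Sensing and transmission

In slot $k$, SN $n$ is idle ($A_{n,k}=0$) or active ($A_{n,k}=1$). An active SN senses with measurement SNR $S_{M,n,k}\ge0$ and transmits on one channel. The cost is

$$
c_{n,k}=A_{n,k}\,c_{\rm TX}(1+\theta S_{M,n,k}),
$$

where $c_{\rm TX}>0$ and $\theta\ge0$. A packet is received ($O_{n,k}=1$) if it is alone on its channel; otherwise $O_{n,k}=0$. Hence

$$
O_{n,k}\le A_{n,k},\qquad \sum_nO_{n,k}\le B. \tag{1}
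$$

Each SN has an *accuracy state* $\gamma_{n,k}$ in a finite subset of $[0,1]$. Given the ambient SNR $S_A>0$, the *aggregate SNR* at the FC is

$$
\Lambda_k=\sum_nO_{n,k}\gamma_{n,k}^2f(S_{M,n,k}),\qquad f(s)\triangleq\frac{S_As}{S_A+s}. \tag{2}
$$

In the *best-$\gamma$* scenario, $\gamma_{n,k}=1$ for all $n,k$. In the *Markov-$\gamma$* scenario, the accuracy states are Markov chains, i.i.d. across SNs, whose steady-state distribution satisfies $\pi_\gamma(1)>0$.

### B. Kalman filtering at the FC

The prior variance $V_k$ and the posterior variance $\hat V_k$, which is the MSE in slot $k$, obey

$$
\frac1{\hat V_k}=\frac1{V_k}+\Lambda_k,\qquad V_{k+1}=\nu(\hat V_k),\qquad \nu(v)\triangleq1-\alpha+\alpha v. \tag{3}
$$

As in [6], $V_0=1$. All variances are at most $1$. They are also bounded away from zero, since $V_k\ge1-\alpha$ and $\Lambda_k\le BS_A$.

Equivalently, $\hat V_k=F(\hat V_{k-1},\Lambda_k)$, where $\hat V_{-1}=1$ and $F(v,x)\triangleq\nu(v)/(1+x\nu(v))$. The map $F$ decreases in $x$, and

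$$
0\le\frac{\partial F}{\partial v}=\frac{\alpha}{(1+x\nu(v))^2}\le\alpha. \tag{4}
$$

### C. FC instruction policy

In the *coordinated* scheme, the FC knows the accuracy states and dictates the action of each SN. In the *decentralized* scheme, it broadcasts an activation probability and a measurement SNR for each accuracy state, and the active SNs choose their channels at random. A policy $\delta$ is the rule that generates these instructions. It may be randomized, and may depend on time and on the past.

### D. Performance metrics and optimization problem

For a random sequence $U_k$, write $\langle U\rangle_T\triangleq\frac1{T+1}\sum_{k=0}^T\mathbb E[U_k]$. The average MSE, aggregate SNR and cost of SN $n$ under $\delta$ are

$$
\bar M_\delta^T=\langle\hat V\rangle_T,\qquad \bar\Lambda_\delta^T=\langle\Lambda\rangle_T,\qquad \bar C_\delta^{T,n}=\langle c_n\rangle_T .
$$

We drop the superscript $T$ to denote the upper limit as $T\to\infty$. Given a budget $\epsilon>0$, a policy is *feasible* if $\bar C_\delta^n\le\epsilon/N_S$ for all $n$. It is *optimal* if it minimizes $\bar M_\delta$ among the feasible policies of the scheme considered. A *MAX-SNR* policy is a feasible policy that attains

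$$
\bar\Lambda^*\triangleq\sup\{\bar\Lambda_\delta:\ \delta\text{ feasible}\}. \tag{5}
$$

**Remark 1.** In [6], problem (5) is written with the expectations of a generic slot. If it is read as a one-slot problem with steady-state accuracy, its value is at least (5). Indeed, a slot drawn uniformly from $0,\dots,T$ under a feasible $\delta$ defines a randomized one-slot rule, with mean SNR $\bar\Lambda_\delta^T$ and costs at most $\epsilon/N_S+o(1)$. Idling with probability $o(1)$ removes the excess cost. Since the bound of Theorem 1 decreases in $\bar\Lambda^*$, it also holds under this reading.

## IV. Analysis

Following Sec. II, define

$$
g(v)\triangleq\frac1v-\frac1{\nu(v)},\qquad v\in(0,1].
$$

Since $\nu(v)\ge v$ and $\alpha<1$,

$$
g'(v)=-\frac1{v^2}+\frac{\alpha}{\nu(v)^2}<0,\qquad g''(v)=\frac2{v^3}-\frac{2\alpha^2}{\nu(v)^3}>0. \tag{6}
$$

Moreover, $g(0^+)=\infty$ and $g(1)=0$. Thus $g$ is convex and has a continuous decreasing inverse $\hat\nu^*:[0,\infty)\to(0,1]$. The equation $g(v)=x$ reads $\alpha xv^2+(1-\alpha)(1+x)v=1-\alpha$, so that

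$$
\hat\nu^*(x)=\frac{\sqrt{(1-\alpha)^2(1+x^2)+2(1-\alpha^2)x}-(1-\alpha)(1+x)}{2\alpha x},
$$

with $\hat\nu^*(x)=1/(1+x)$ if $\alpha x=0$. This is the function of [6, Theorem 1].

**Theorem 1.** *In either scheme and either scenario, every policy $\delta$ satisfies*

$$
\bar M_\delta^T\ge\hat\nu^*(\bar\Lambda_\delta^T)\qquad\text{for all }T\ge0. \tag{7}
$$

*In particular, if $\delta$ is feasible, then $\bar M_\delta\ge\liminf_{T\to\infty}\bar M_\delta^T\ge\hat\nu^*(\bar\Lambda^*)$.*

*Proof:* By (3), $\Lambda_k=g(\hat V_k)+1/V_{k+1}-1/V_k$. Since $V_{T+1}\le1=V_0$, on every sample path

$$
\sum_{k=0}^T\Lambda_k=\sum_{k=0}^Tg(\hat V_k)+\frac1{V_{T+1}}-1\ \ge\ \sum_{k=0}^Tg(\hat V_k). \tag{8}
$$

The average $\langle\cdot\rangle_T$ is an expectation over the sample path and a uniformly drawn slot. Jensen's inequality therefore gives

$$
\bar\Lambda_\delta^T\ge\langle g(\hat V)\rangle_T\ge g(\bar M_\delta^T).
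$$

Applying the decreasing function $\hat\nu^*$ yields (7). The last claim follows from the continuity of $\hat\nu^*$ and from $\limsup_T\bar\Lambda_\delta^T\le\bar\Lambda^*$. ∎

The proof does not ask how the $\Lambda_k$ are generated. Feedback, collisions and accuracy fluctuations thus need no separate treatment. We now turn to the coordinated scheme.

### A. Coordinated scheme: best-$\gamma$ scenario

**Theorem 2.** *Consider the coordinated scheme in the best-$\gamma$ scenario, with $\theta>0$. Suppose that one of the following holds, and define $(t,s)$ accordingly:*

*(i) $\epsilon=tc_{\rm TX}(1+\sqrt{\theta S_A})$ for some $t\in\{1,\dots,B\}$; let $s=\sqrt{S_A/\theta}$.*

*(ii) $\epsilon>Bc_{\rm TX}(1+\sqrt{\theta S_A})$; let $t=B$ and $s=\frac1\theta\big(\frac{\epsilon}{Bc_{\rm TX}}-1\big)$.*

*Let $\delta^*$ activate, in each slot, $t$ uniformly chosen SNs on distinct channels, with measurement SNR $s$. Then $\delta^*$ is a MAX-SNR policy and is optimal, with*

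$$
\bar M_{\delta^*}=\hat\nu^*\!\left(t\,\frac{S_As}{S_A+s}\right),\qquad \bar C_{\delta^*}^n=\frac\epsilon{N_S}\quad\text{for all }n.
$$

*Proof:* See App. A. ∎

The proof bounds $f$ by its tangent at $s$. The two coefficients of the tangent act as a price for channels and a price for energy. Channels have price zero in case (i), and all of them are in use in case (ii). The bound holds packet by packet, so no preliminary reduction to symmetric policies or to equal measurement SNRs is required.

### B. Coordinated scheme: Markov-$\gamma$ scenario

Call a best-$\gamma$ policy *symmetric* if, in each slot, it produces a list of at most $B$ measurement SNRs and assigns them uniformly at random to distinct SNs, on distinct channels. The policy of Theorem 2 is symmetric.

This restriction loses nothing. Given any best-$\gamma$ policy, the FC can simulate it and use the SNRs of its successful packets as the list. This preserves $\Lambda_k$, and the expected cost of each SN is at most $1/N_S$ times the original expected network cost.

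A symmetric policy $\delta$ induces a Markov-$\gamma$ policy $\delta'$ as follows. The FC simulates $\delta$ in the best-$\gamma$ scenario, independently of the true accuracy states. In each slot, it assigns the $j$th entry of the simulated list to the $j$th most accurate SN, breaking ties uniformly at random. The policy called SCDP in [6] is this construction applied to the optimal best-$\gamma$ policy.

**Theorem 3.** *Let the accuracy chains be in steady state, with $\mu\triangleq N_S\pi_\gamma(1)\ge B-1$. Let $\delta$ be any symmetric policy, evaluated in the best-$\gamma$ scenario, and let $\delta'$ be evaluated in the Markov-$\gamma$ scenario. Then, for all $T$ and $n$, we have $\bar C_{\delta'}^{T,n}=\bar C_\delta^{T,n}$ and*

$$
0\le\bar M_{\delta'}^T-\bar M_\delta^T\le\frac1{1-\alpha}\exp\left\{-\frac{(\mu-B+1)^2}{2\mu}\right\}. \tag{9}
$$

*The same relations hold for the long-term averages.*

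*Proof:* See App. B. ∎

The steady-state assumption is also made in [6, App. C]. The exponential in (9) bounds the probability that fewer than $B$ SNs have full accuracy in a given slot. Such a slot adds at most $1$ to the variance. By (4), this excess decays geometrically, which accounts for the factor $1/(1-\alpha)$.

## V. Conclusions

We have derived the MSE lower bound of [6] from the identity (8) and the convexity of one scalar function, and have obtained it at every finite horizon. The two theorems on the coordinated scheme need, in addition, only a tangent line, the contraction (4) and a binomial tail bound. As in [6], exact optimality of the non-adaptive policy is asserted only for the budgets listed in Theorem 2.

## Appendix A

*Proof of Theorem 2:* In both cases, $\epsilon=tc_{\rm TX}(1+\theta s)$. Under $\delta^*$, each SN is active with probability $t/N_S$. Its expected cost is therefore $\epsilon/N_S$ in every slot, and $\Lambda_k=tf(s)$.

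The concave function $f$ lies below its tangent at $s$. That is,

$$
f(u)\le a+b(1+\theta u)\qquad\text{for all }u\ge0,
$$

with equality at $u=s$, where

$$
b=\frac{f'(s)}\theta>0,\qquad a=f(s)-b(1+\theta s)=\frac{S_A(s^2-S_A/\theta)}{(S_A+s)^2}.
$$

In case (i), $a=0$. In case (ii), $s>\sqrt{S_A/\theta}$, so $a>0$, and $t=B$. Thus $a\ge0$ and $aB=at$ in both cases. By (1) and (2), every policy satisfies

$$
\Lambda_k\le\sum_nO_{n,k}\big[a+b(1+\theta S_{M,n,k})\big]\le at+\frac b{c_{\rm TX}}\sum_nc_{n,k}.
$$

For a feasible $\delta$, averaging gives $\bar\Lambda_\delta\le at+b\epsilon/c_{\rm TX}=tf(s)$. Hence $\bar\Lambda^*=tf(s)$, and $\delta^*$ is a MAX-SNR policy.

Let $v^*=\hat\nu^*(\bar\Lambda^*)$. The equation $g(v^*)=\bar\Lambda^*$ says that $F(v^*,\bar\Lambda^*)=v^*$. Under $\delta^*$, (4) then gives $|\hat V_k-v^*|\le\alpha^{k+1}$, so that $\bar M_{\delta^*}=v^*$. By Theorem 1, no feasible policy does better. ∎

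## Appendix B

*Proof of Theorem 3:* The accuracy states are i.i.d. across SNs, and ties are broken uniformly. The ranking of the SNs in a given slot is therefore a uniform permutation, independent of the simulated list. Each SN receives each entry with probability $1/N_S$, as it does under $\delta$. This proves that the costs are equal.

Let $(\Lambda_k,\hat V_k)$ refer to the simulation of $\delta$, and $(\Lambda_k',\hat V_k')$ to the true system. Let $G_k$ be the number of SNs with $\gamma_{n,k}=1$, and let $Q_k$ be the indicator of the event $G_k\le B-1$. Then $\Lambda_k'\le\Lambda_k$, with equality if $Q_k=0$.

Set $\Delta_k=\hat V_k'-\hat V_k$, so that $\Delta_{-1}=0$. By induction and the monotonicity of $F$, $\Delta_k\ge0$. If $Q_k=0$, then (4) gives $\Delta_k\le\alpha\Delta_{k-1}$. In any case, $\Delta_k\le1$. Therefore

$$
0\le\Delta_k\le\alpha\Delta_{k-1}+Q_k .
$$

By stationarity, $\mathbb E[Q_k]=\mathbb E[Q_0]$, and hence $0\le\mathbb E[\Delta_k]\le\mathbb E[Q_0]/(1-\alpha)$ for all $k$.

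The variable $G_0$ is binomial with mean $\mu$. For $z\ge0$, Chernoff's argument gives

$$
\mathbb E[Q_0]\le e^{z(B-1)}\,\mathbb E[e^{-zG_0}]\le e^{z(B-1)+\mu(e^{-z}-1)}\le e^{-z(\mu-B+1)+\mu z^2/2}.
$$

Choosing $z=(\mu-B+1)/\mu$ and averaging over $k$ yields (9). Taking upper limits in $T$ gives the long-term statement. ∎

## Appendix C

Nothing above depends on this appendix. We show that (8) also solves the finite-horizon problem of [6, Theorem 4]. Given $T\ge0$ and $\bar\Lambda>0$, this problem is

$$
R_T^*(\bar\Lambda)=\min\left\{\frac1{T+1}\sum_{k=0}^T\hat V_k:\ \Lambda_k\ge0,\ \sum_{k=0}^T\Lambda_k=(T+1)\bar\Lambda\right\}, \tag{10}
$$

where the $\Lambda_k$ are deterministic and the $\hat V_k$ follow (3).

Let $h_{-1}=0$ and $h_j=1+\alpha h_{j-1}$. Let $r_{-1}=\infty$ and $r_j=\sqrt{h_{j+1}/h_j}$ for $j\ge0$. Since $r_j^2=\alpha+1/h_j$, the sequence $r_j$ is non-increasing and tends to $1$. For $x>0$, put

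$$
p=\frac1{1+x},\qquad \rho=\frac{\nu(p)}p=1+(1-\alpha)x,\qquad \psi_j=h_j(\rho^2-\alpha).
$$

Let $m\ge0$ be the index with $r_m\le\rho<r_{m-1}$, and let $K=(T-m)^+$. Set $q=\nu(p)/\sqrt{\psi_m}$ if $K>0$, and $q=p$ if $K=0$.

**Theorem 4.** *There is exactly one $x>0$ for which the sequence*

$$
\Lambda_0^*=x,\qquad \Lambda_k^*=\frac{\big(\min\{\rho,\sqrt{\psi_{T-k}}\}-1\big)^+}{\nu(p)},\quad1\le k\le T, \tag{11}
$$

*has mean $\bar\Lambda$. This sequence is the unique minimizer of (10), and*

$$
R_T^*(\bar\Lambda)=1-\frac{K(1-p)+h_{T-K}(1-q)}{T+1}. \tag{12}
$$

*Proof:* Each term of (11) is continuous and non-decreasing in $x$, and vanishes as $x\to0$. Since $\Lambda_0^*=x$, exactly one $x$ gives the required mean.

We first identify the variances $p_k$ produced by (11). The identities

$$
\psi_j-1=h_j\rho^2-h_{j+1},\qquad \psi_j-\rho^2=\alpha(h_{j-1}\rho^2-h_j)
$$

show that $\psi_j<1$ for $j<m$, that $1\le\psi_m\le\rho^2$, and that $\psi_j\ge\rho^2$ for $j>m$. Hence, for $k\ge1$,

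$$
\Lambda_k^*=\begin{cases}g(p),&k<K,\\ (\sqrt{\psi_m}-1)/\nu(p),&k=K,\\ 0,&k>K.\end{cases} \tag{13}
$$

It follows that $p_k=p$ for $k<K$, that $p_K=q\ge p$, and that $p_k=\nu(p_{k-1})$ for $k>K$. Since $1-\nu(v)=\alpha(1-v)$, the mean of the $p_k$ is the right-hand side of (12).

Let $w=1/(h_{T-K}q^2)$. If $K>0$, then $w=-g'(p)$ by (6). For $k>K$, we have $p_{k-1}\ge p$ and $T-k<m$. Because $\nu(v)/v$ is decreasing, $p_k/p_{k-1}\le\rho<r_{T-k}$. Thus $h_{T-k}p_k^2$ is non-increasing for $k\ge K$, which gives

$$
1/p_k^2\ge wh_{T-k},\qquad k>K. \tag{14}
$$

Now take any other feasible sequence, with variances $v_k=p_k+d_k$. For $k>K$,

$$
\alpha d_{k-1}-d_k=\nu(v_{k-1})-v_k\ge0. \tag{15}
$$

By (8), the total SNR is $\sum_{k<T}g(v_k)+1/v_T-1$. This function is strictly convex, and it takes the same value at $(v_k)$ and $(p_k)$. Its derivative at $(p_k)$ in the direction $(d_k)$ is therefore negative. Using (14) and (15),

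$$
\begin{aligned}
0&>\sum_{k<K}g'(p)d_k-\frac{d_K}{q^2}+\sum_{k>K}\frac{\alpha d_{k-1}-d_k}{p_k^2}\\
&\ge-w\Big[\sum_{k<K}d_k+h_{T-K}d_K+\sum_{k>K}h_{T-k}(d_k-\alpha d_{k-1})\Big]=-w\sum_{k=0}^Td_k,
\end{aligned}
$$

where the last step uses $h_j-\alpha h_{j-1}=1$. Hence $\sum_kv_k>\sum_kp_k$. ∎

**Remark 2.** The sequence (13) is the minimizer given in [6], whose thresholds are $\Lambda_{0,m}^*=(r_m-1)/(1-\alpha)$. For $m<T$, the optimal value displayed in the arXiv version of [6] has $p$ and $q$ where (12) has $1-p$ and $1-q$. This appears to be a misprint, since (12) is the value of the minimizer stated there.
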